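Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR AN INFEASIBLE AFFINE SCALING ALGORITHM FOR LCP

**Abstract.** Monteiro and Wright proved that their infeasible-interior-point affine scaling algorithm for monotone linear complementarity problems drives the complementarity gap to zero with Q-order at least $2-7\delta$, provided that a strictly complementary solution exists and the step parameter $\delta$ lies in $(0,1/7)$. We give a short, self-contained proof, based on comparing the Newton point with a solution of a fixed system of linear equations. Under the same assumption on the problem, the proof gives Q-order at least $2/(1+\delta)$ for every $\delta\in(0,1)$ and every positive starting point. Convergence of the iterates and every Q-order below two follow as corollaries. For solvable problems, the same estimates recover global convergence and the iteration bound.

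**Key words.** infeasible-interior-point methods, affine scaling, monotone linear complementarity problems, superlinear convergence

## 1. Introduction

Let $q\in\mathsf R^n$, and let $M\in\mathsf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. We consider the monotone linear complementarity problem (LCP)

$$
y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1.1}
$$

Its solutions form the set $\mathcal S$. The strictly complementary solutions, those with $x+y>0$, form the set $\mathcal S_c$.

Monteiro and Wright [5] extended their feasible method [4] to the following algorithm. Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is the vector of ones. The gap and the residual at iteration $k$ are $\mu_k=(x^k)^Ty^k$ and $r^k=y^k-Mx^k-q$.

**Algorithm IAS.** Fix $\delta\in(0,1]$ and $(x^0,y^0)>0$. For $k=0,1,2,\ldots$, solve

$$
M\Delta x^k-\Delta y^k=r^k, \tag{1.2a}
$$

$$
Y^k\Delta x^k+X^k\Delta y^k=-X^kY^ke, \tag{1.2b}
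$$

and compute

$$
\theta_i^k=\frac{\Delta x_i^k\Delta y_i^k}{x_i^ky_i^k},\qquad
\phi_k=\frac{(\Delta x^k)^T\Delta y^k}{\mu_k},\qquad
\chi_k=\max(0,-\theta_1^k,\ldots,-\theta_n^k).
$$

With $\phi_k^+=\max(0,\phi_k)$, put

$$
\alpha_k=\frac{\delta}{\delta+\chi_k+(1+\delta)\phi_k^+},\qquad
(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x^k,\Delta y^k). \tag{1.3}
$$

At a positive point, (1.2) has a unique solution because $M+X^{-1}Y$ is positive definite. If $\alpha_k=1$, then every $\theta_i^k$ vanishes, so each $(\Delta x_i^k,\Delta y_i^k)$ equals $(0,-y_i^k)$ or $(-x_i^k,0)$. The next iterate then lies in $\mathcal S_c$ and the algorithm stops. We set this case aside and assume that $\alpha_k<1$ for all $k$.

The main theorem of [5], Theorem 3.8, states that if $\mathcal S_c\ne\emptyset$ and $\delta\in(0,1/7)$, then $\mu_k\to0$ with Q-order at least $2-7\delta$. Its proof first establishes global convergence by contradiction. It then bounds the components of the direction that belong to variables vanishing at the solution. The remaining components need two imported results:

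- their characterization as the solution of a weighted least-squares problem, due to Ye and Anstreicher [10] and extended by Wright [9];
- a bound for such problems that is uniform in the weights [4].

We prove a stronger statement, Theorem 3.2, without either result and without a prior global convergence theorem. The step length depends on the direction only through the products $\theta_i=(\Delta x_i/x_i)(\Delta y_i/y_i)$. By (1.2b), the two factors sum to $-1$, so it is enough to show that *one* of them is small. A single sum of squares does this for all $i$ (Lemma 2.2). We also measure the gap, the residual and the products $x_iy_i$ against one scalar $t_k$. The outcome is the estimate $|\theta_i^k|=O(t_k^{1-\delta})$, valid from the first iteration, which gives both convergence and its rate. The other convergence results of [5] (Theorems 2.8 and 2.11 and Corollary 3.9) are recovered in Theorem 2.4 and Corollary 3.3.

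The closest earlier approach is that of Tseng [7], who used local error bounds to prove superlinear convergence of path-following and smoothing methods with nonisolated solutions. Comparing a Newton point with a nearby solution through monotonicity is a standard device in that line of work; see Lee and Wright [3] for a recent instance. Lemma 2.2 is a version of this device, and we claim no novelty for the principle. Our comparison point may have negative components. We therefore need no error bound for the LCP, only the elementary case of Hoffman's bound [2] in which all constraints are equations.

Two further ingredients are borrowed, and both are proved below. Inequality (2.4) comes from the proof of [5, Lemma 2.3]. Lemma 2.3 is a variant of a standard estimate for infeasible methods [8, Lemma 3.2]. Among related results, Potra [6] obtained Q-order two for a different affine scaling method, and Bonnans and Gonzaga [1] studied convergence of the iterates for a broad class of interior-point methods.

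Throughout, $\|\cdot\|$ is the Euclidean norm, $z_I$ is the subvector of $z$ indexed by $I$, and $m_k=\min_i x_i^ky_i^k$. We omit $k$ when discussing a single iteration.

## 2. Global Convergence

This section contains three lemmas, valid for all $\delta\in(0,1]$, and the iteration bound that follows from them. Only the lemmas are used in Section 3. Define

$$
\omega_k=\max_i|\theta_i^k|,\qquad
\lambda_k=1-\alpha_k+\alpha_k^2\phi_k^+,\qquad
t_0=1,\qquad t_{k+1}=\lambda_kt_k. \tag{2.1}
$$

Since $\phi_k$ is a weighted mean of the $\theta_i^k$, both $\chi_k$ and $\phi_k^+$ are at most $\omega_k$.

The first lemma describes the effect of the step length rule.

**LEMMA 2.1.** *All iterates are positive, and for every $k\ge0$:*

*(a) $0<\lambda_k\le 8\omega_k/(\delta+8\omega_k)<1$;*

*(b) $\mu_{k+1}\le\lambda_k\mu_k$, $\ \mu_k\le t_k\mu_0$, and $r^k=\nu_kr^0$ with $0<\nu_k\le t_k\le1$;*

*(c) $m_k\ge t_k^{1+\delta}m_0$.*

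*Proof.* Consider a step from $(x,y)>0$ to $(x',y')$. By (1.2),

$$
r'=(1-\alpha)r,\qquad
x_i'y_i'=(1-\alpha+\alpha^2\theta_i)x_iy_i,\qquad
\mu'=(1-\alpha+\alpha^2\phi)\mu\le\lambda\mu. \tag{2.2}
$$

The rule (1.3) can be written as

$$
\delta(1-\alpha)=\alpha\bigl(\chi+(1+\delta)\phi^+\bigr). \tag{2.3}
$$

Thus $\alpha\phi^+\le\delta/(1+\delta)\le1/2$, and so $0<1-\alpha\le\lambda\le1-\alpha/2$. It follows that

$$
\frac{\lambda}{1-\lambda}\le\frac{2\lambda}{\alpha}
=\frac{2\bigl(\chi+(1+\delta)\phi^+\bigr)}{\delta}+2\alpha\phi^+\le\frac{8\omega}{\delta},
$$

which is (a).

Concavity gives $\lambda^\delta\le1-\delta(1-\lambda)$. Hence

$$
\lambda-\lambda^{1+\delta}\ge\delta\lambda(1-\lambda)
\ge\delta\alpha(1-\alpha)(1-\alpha\phi^+)
\ge\delta\alpha(1-\alpha-\alpha\phi^+)=\alpha^2(\chi+\phi^+),
$$

where the equality is (2.3). Substituting the definition of $\lambda$ and using (2.2), we get

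$$
\frac{x_i'y_i'}{x_iy_i}\ge1-\alpha-\alpha^2\chi\ge\lambda^{1+\delta}>0. \tag{2.4}
$$

The numbers $x_i'/x_i$ and $y_i'/y_i$ have positive product and sum $2-\alpha>0$, so both are positive. Parts (b) and (c) now follow from (2.2) and (2.4) by induction, with $\nu_k=\prod_{l<k}(1-\alpha_l)$. ∎

By (a), progress is governed by $\omega_k$. The next lemma is the only estimate of the direction that we need.

**LEMMA 2.2.** *Let $(\Delta x,\Delta y)$ solve (1.2) at $(x,y)>0$, and let $m=\min_i x_iy_i$. Let $(\bar x,\bar y)$ be any pair, not necessarily nonnegative, with $\bar y=M\bar x+q$ and $\bar x_i\bar y_i=0$ for all $i$. Put*

$$
h_i=(x_i-\bar x_i)(y_i-\bar y_i),\qquad E=\|h\|_1/m.
$$

*Then $|\Delta y_i|/y_i\le E$ if $\bar x_i=0$, and $|\Delta x_i|/x_i\le E$ if $\bar y_i=0$. Consequently, $\omega\le E(1+E)$.*

*Proof.* Let $a=x+\Delta x-\bar x$ and $b=y+\Delta y-\bar y$. By (1.2a), $b=Ma$, so $a^Tb\ge0$. By (1.2b) and $\bar x_i\bar y_i=0$,

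$$
y_ia_i+x_ib_i=x_iy_i-\bar x_iy_i-x_i\bar y_i=h_i.
$$

Square this identity, divide by $x_iy_i$, and sum over $i$. The cross terms add up to $2a^Tb\ge0$, so

$$
m\sum_i\left(\frac{a_i^2}{x_i^2}+\frac{b_i^2}{y_i^2}\right)
\le\sum_i x_iy_i\left(\frac{a_i^2}{x_i^2}+\frac{b_i^2}{y_i^2}\right)
\le\sum_i\frac{h_i^2}{x_iy_i}\le mE^2.
$$

Thus $|a_i|/x_i\le E$ and $|b_i|/y_i\le E$ for every $i$.

Now use $\Delta x_i/x_i+\Delta y_i/y_i=-1$. If $\bar x_i=0$, then $a_i/x_i=1+\Delta x_i/x_i=-\Delta y_i/y_i$. If $\bar y_i=0$, then likewise $b_i/y_i=-\Delta x_i/x_i$. In either case, one factor of $\theta_i$ has absolute value at most $E$, and the other has absolute value at most $1+E$. ∎

We also need to locate the iterates relative to a solution. Since $(x^0,y^0)>0$, every solution admits a number $\kappa$ as in the next lemma.

**LEMMA 2.3.** *Let $(x^*,y^*)\in\mathcal S$, and let $\kappa\ge1$ satisfy $(x^*,y^*)\le\kappa(x^0,y^0)$. Then, for all $k\ge0$,*

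$$
(x^*)^Ty^k+(y^*)^Tx^k\le2\kappa^2\mu_0t_k.
$$

*Proof.* The pair $(u,v)=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$ has residual $\nu r^0$, as does $(x,y)$. Hence $y-v=M(x-u)$ and $(x-u)^T(y-v)\ge0$. Moreover,

$$
\kappa^{-1}(x^*,y^*)\le(u,v)\le\kappa(x^0,y^0),
$$

because $(x^0,y^0)$ and $(x^*,y^*)$ both satisfy these bounds. For each $i$, complementarity gives $u_i=\nu x_i^0$ or $v_i=\nu y_i^0$, so $u^Tv\le\kappa\nu\mu_0$. By Lemma 2.1(b),

$$
(x^*)^Ty+(y^*)^Tx\le\kappa(u^Ty+v^Tx)\le\kappa(\mu+u^Tv)\le2\kappa^2\mu_0t.
$$

∎

Using a fixed solution as the comparison point in Lemma 2.2 gives global convergence. Let $\pi_0=nm_0/\mu_0\in(0,1]$.

**THEOREM 2.4.** *Suppose that $\mathcal S\ne\emptyset$ and $\delta\in(0,1]$, and let $\kappa$ be as in Lemma 2.3. Given $\epsilon\in(0,\mu_0)$, put $\tau=\mu_0/\epsilon$. Then $\mu_k\le\epsilon$ and $\|r^k\|\le\|r^0\|/\tau$ whenever*

$$
k\ge\frac{97\kappa^4}{\delta}\left(\frac n{\pi_0}\right)^2\tau^{2\delta}\log\tau. \tag{2.5}
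$$

*In particular, from any positive starting point, $\mu_k$ decreases strictly to zero and $r^k\to0$.*

*Proof.* Apply Lemma 2.2 at iteration $l$ with $(\bar x,\bar y)=(x^*,y^*)$. Lemmas 2.1 and 2.3 give

$$
E\le\frac{\mu_l+(x^*)^Ty^l+(y^*)^Tx^l}{m_l}\le3\kappa^2\frac n{\pi_0}\,t_l^{-\delta}.
$$

Let $R=\kappa^2(n/\pi_0)\tau^\delta\ge1$. As long as $t_l>1/\tau$, we have $\omega_l\le3R(1+3R)\le12R^2$, and Lemma 2.1(a) gives $\lambda_l\le1-\delta/(97R^2)$. Since $\{t_l\}$ is decreasing, $t_k>1/\tau$ implies $1/\tau<\exp(-k\delta/(97R^2))$, which (2.5) excludes. Hence $t_k\le1/\tau$, and Lemma 2.1(b) completes the proof. ∎

The case $\kappa=1$ is [5, Theorem 2.11], with $\tau^{2\delta}$ in place of $\tau^{4\delta}$. If, in addition, $\pi_0$ is bounded away from zero, $\log\tau=O(L)$ and $\delta=1/L$, the bound is $O(n^2L^2)$. The global convergence theorem of [5] also uses $\mathcal S\ne\emptyset$, through its Lemma 2.6.

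## 3. Local Convergence

We now apply Lemma 2.2 with a comparison point that moves with the iterate.

**ASSUMPTION 1.** $\mathcal S_c\ne\emptyset$.

Fix $(x^*,y^*)\in\mathcal S_c$. The sets $B=\{i:x_i^*>0\}$ and $N=\{i:y_i^*>0\}$ partition $\{1,\ldots,n\}$. Every $O(\cdot)$ estimate below holds for *all* $k\ge0$, with a constant that depends only on $M$, $q$, $\delta$, $(x^0,y^0)$ and $(x^*,y^*)$.

**LEMMA 3.1.** *Under Assumption 1, $\|(x_N^k,y_B^k)\|=O(t_k)$. Moreover, the quantities*

$$
\omega_k,\qquad |\Delta x_i^k|/x_i^k\quad(i\in B),\qquad |\Delta y_i^k|/y_i^k\quad(i\in N)
$$

*are $O(t_k^2/m_k)$, and hence $O(t_k^{1-\delta})$.*

*Proof.* The first claim follows from Lemma 2.3, since $x_B^*>0$ and $y_N^*>0$. Write the linear equations

$$
\bar y-M\bar x=q,\qquad \bar x_N=0,\qquad \bar y_B=0
$$

as $A\bar z=d$, where $\bar z=(\bar x,\bar y)$. They are consistent, because $(x^*,y^*)$ satisfies them. Therefore, with $z=(x^k,y^k)$ and $A^\dagger$ the pseudoinverse of $A$, the point $\bar z=z-A^\dagger(Az-d)$ satisfies them too, and

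$$
\|z-\bar z\|\le\|A^\dagger\|\,\|(r^k,x_N^k,y_B^k)\|=O(t_k).
$$

Apply Lemma 2.2 with this point. By the Cauchy–Schwarz inequality and Lemma 2.1(c),

$$
E\le\|z-\bar z\|^2/m_k=O(t_k^2/m_k)=O(t_k^{1-\delta}).
$$

Since $t_k\le1$, the numbers $E$ are bounded uniformly in $k$. Thus $E(1+E)=O(E)$, and the remaining claims follow from Lemma 2.2. ∎

The main theorem now follows. It contains [5, Theorem 3.8], because $2/(1+\delta)>2-2\delta>2-7\delta$.

**THEOREM 3.2.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $(x^0,y^0)>0$ be arbitrary. Then $\mu_k\to0$ and*

$$
\mu_{k+1}=O\bigl(\mu_k^{2/(1+\delta)}\bigr).
$$

*Thus the gap converges Q-superlinearly, with Q-order at least $2/(1+\delta)$. If $r^0\ne0$, then $\|r^k\|$ also converges Q-superlinearly to zero.*

*Proof.* By Lemma 3.1, $\{\omega_k\}$ is bounded, so $\sup_k\lambda_k<1$ by Lemma 2.1(a). Hence $t_k$, $\mu_k$ and $\|r^k\|$ tend to zero at least geometrically. The same two lemmas, together with $m_0t_k^{1+\delta}\le m_k\le\mu_k$, give

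$$
\frac{\mu_{k+1}}{\mu_k}\le\lambda_k\le\frac{8\omega_k}{\delta}
=O(t_k^{1-\delta})=O\bigl(\mu_k^{(1-\delta)/(1+\delta)}\bigr).
$$

Finally, $\|r^{k+1}\|=(1-\alpha_k)\|r^k\|\le\lambda_k\|r^k\|$ and $\lambda_k\to0$. ∎

The bounds on the relative steps also give convergence of the iterates.

**COROLLARY 3.3.** *Under the hypotheses of Theorem 3.2, $(x^k,y^k)$ converges to a point of $\mathcal S_c$.*

*Proof.* By Lemma 3.1, $x_N^k\to0$ and $y_B^k\to0$. For $i\in B$,

$$
x_i^k=x_i^0\prod_{l<k}\left(1+\alpha_l\frac{\Delta x_i^l}{x_i^l}\right).
$$

The factors are positive and differ from $1$ by $O(t_l^{1-\delta})$, which is summable because $t_l$ decreases geometrically. The product therefore has a finite positive limit. The same argument applies to $y_i^k$ for $i\in N$. Since $r^k\to0$, the limit point lies in $\mathcal S_c$. ∎

Once superlinear convergence is known, the dependence of the order on $\delta$ can be removed.

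**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.2, $\mu_{k+1}/\mu_k^{\,p}\to0$ for every $p<2$.*

*Proof.* By (2.3), $\alpha^2\chi\le\delta(1-\alpha)$ and $\lambda\le2(1-\alpha)$. With $\gamma=(1-\delta)/2$, it follows that $1-\alpha-\alpha^2\chi\ge\gamma\lambda$. The first inequality in (2.4) then yields $m_k\ge\gamma^kt_km_0$, and so

$$
t_k^2/m_k\le\gamma^{-2k}m_k/m_0^2\le\gamma^{-2k}\mu_k/m_0^2.
$$

Lemmas 2.1 and 3.1 now give $\mu_{k+1}/\mu_k^{\,p}=O(\gamma^{-2k}\mu_k^{2-p})$. The sequence $\gamma^{-2k}\mu_k^{2-p}$ tends to zero, because the ratio of its consecutive terms, $\gamma^{-2}(\mu_{k+1}/\mu_k)^{2-p}$, tends to zero by Theorem 3.2. ∎
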